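\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Irregular networks of class I neurons]
{Phase locking in irregular networks of class I neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Katriel's model of identical class I neurons, coupled through a
smooth positive pulse by excitatory synapses of fixed strength, when the
neurons have different numbers of inputs. In any such network, phase
locking requires these numbers to differ by $O(\sqrt{k})$, where $k$ is
the largest of them. A large random network with fixed connection
probability in $(0,1)$ has, with high probability, no locked solution, and
on bounded time intervals it follows a Kuramoto-Sakaguchi model with
asymptotically Gaussian frequencies. When each connection among $n$
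neurons is missing independently with probability $\lambda/\log n$, we
find two explicit sharp thresholds for $\lambda$. One governs the
existence of a locked solution, if the pulse has nonzero slope at the
firing phase. The other governs locking from all but an exponentially
small fraction of initial conditions, if that slope is negative.
\end{abstract}

\maketitle

\section{introduction}

Starting from the canonical model of Hoppensteadt and Izhikevich
\cite{hibook,iz}, and replacing its $\delta$-function by a smooth pulse
$P$, Katriel \cite{katriel} studied networks of class I neurons of the
form
\begin{equation}\label{net}
\theta_i'=h(\theta_i)+\sum_{j=1}^n c_{ij}w(\theta_i)P(\theta_j),
\qquad 1\leq i\leq n.
\end{equation}
Neuron $i$ fires when its phase $\theta_i$ passes through $\pi$, the
number $c_{ij}\in\{0,1\}$ records whether it receives input from neuron
$j$, and, for $|\theta|<\pi$,
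\begin{equation}\label{can}
h(\theta)=1-\cos\theta+(1+\cos\theta)r,\qquad
w(\theta)=2\arctan\Big(\tan\frac{\theta}{2}+s\Big)-\theta.
\end{equation}
We take $r$ arbitrary and $s>0$. The synapses are thus excitatory and, as
in \cite{katriel}, their strength stays fixed as the network grows. We
shall use only that $h,w,P$ are smooth $2\pi$-periodic functions with
\begin{equation}\label{hyp}
h(\pi)>0,\quad P>0,\quad w>0\ \mbox{on}\ (-\pi,\pi),\quad
w(\pi)=w'(\pi)=0<w''(\pi),
\end{equation}
and these are assumed throughout. For (\ref{can}) we have $h(\pi)=2$ and
$w''(\pi)=s$.

Let $k_i=\sum_j c_{ij}$ be the number of inputs of neuron $i$. Theorems 6
and 8 of \cite{katriel} concern irreducible networks which are
{\bf regular}, meaning that all $k_i$ equal the same number $k$. If $k$ is
large and $P'(\pi)<0$, every such network has a stable synchronized
oscillation, however it is wired. Regularity is what makes exact synchrony
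possible there. We ask {\it how far the numbers of inputs may differ}
before the neurons stop keeping pace with each other. We call a solution,
with phases lifted to $\Real$, {\bf locked} if
$$\sup_{t\geq 0}|\theta_i(t)-\theta_j(t)|<\infty\qquad
\mbox{for all } i,j.$$

In a random network with many connections the ratios $k_i/k_j$ tend to
$1$, so one might expect it to behave like a regular one. It does not. The
firing frequency is of order $\sqrt{k}$, so $\sqrt{k}$ additional inputs
change it by an amount of order one. The rate at which the neurons pull
each other's phases turns out to be of order one as well. Hence the
fluctuations of a random network are exactly of the critical size.

The idea that the number of inputs acts as a natural frequency appears in
the approximate weak-coupling theory of Golomb and Hansel \cite{gh}. They,
and B\"orgers and Kopell \cite{bk} for excitatory-inhibitory networks,
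found that approximate synchrony is possible once the mean number of
inputs is large. Laing \cite{laing} studied broad in-degree distributions
in theta-neuron networks by mean-field equations and numerical
continuation. For interacting diffusions whose coupling is divided by the
mean degree, random graphs of diverging degree give the all-to-all limit
\cite{cdg}. The closest rigorous locking result known to us is that of
Oukil, Kessi and Thieullen \cite{okt}: in the all-to-all Winfree model at
fixed total coupling, under a stability hypothesis, locking survives a
sufficiently small spread of frequencies, independent of $n$. Finally,
Clusella, Pietras and Montbri\'o \cite{cpm} derived the Kuramoto-Sakaguchi
model \cite{sk} from {\it weakly} coupled quadratic integrate-and-fire
neurons, by averaging a cotangent and a $\delta$-function. The same two
averages will arise here from {\it strong} coupling.

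Sections \ref{ph} and \ref{av} contain preliminaries. In section \ref{ar}
we prove that a locked solution of any network (\ref{net}) forces
$k_{\max}-k_{\min}=O(\sqrt{k_{\max}})$. In section \ref{ra} each
connection is missing independently with probability $q$. For a range of
$q$ which includes every fixed value in $(0,1)$, we prove a
Kuramoto-Sakaguchi limit on bounded time intervals, in which the
randomness of the wiring survives as a spread of frequencies. The main
results are in sections \ref{ex} and \ref{mo}, where
$q\log n\to\lambda\in(0,\infty)$. We find the exact threshold $\lambda_e$
for existence of a locked solution when $P'(\pi)\neq0$, and the exact
threshold $\lambda_c$ for locking from most initial conditions when
$P'(\pi)<0$. Above $\lambda_c$ we also determine how many neurons escape,
and at what rates.

\section{the phase equations}
\label{ph}

The results are expressed through the constants
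\begin{equation}\label{const}
\begin{gathered}
a=-\frac{h(\pi)P'(\pi)}{P(\pi)},\qquad
b=\frac{h(\pi)w''(\pi)}{2\pi P(\pi)}\lim_{\gamma\to0+}
\int_{-\pi+\gamma}^{\pi-\gamma}\frac{P(\theta)-P(\pi)}{w(\theta)}d\theta,\\
\sigma=\sqrt{\tfrac12h(\pi)w''(\pi)P(\pi)},\qquad K=\sqrt{a^2+b^2},
\end{gathered}
\end{equation}
and the function
$$H(\phi)=a\sin\phi+b(1+\cos\phi)
=b+\mathrm{Im}\big((a+\ii b)e^{\ii\phi}\big).$$
The existence of the limit defining $b$ is shown below. For (\ref{can}) we
have $\sigma^2=sP(\pi)$, and none of the constants depends on $r$.

Replacing $w,P$ by $P(\pi)w,P/P(\pi)$ changes neither (\ref{net}) nor
(\ref{const}), so we assume $P(\pi)=1$ in all constructions and proofs.
The letters $c,C$ denote positive constants independent of $k$, $n$, the
network and the solution. We write $\|x\|$ for the distance from $x$ to
$2\pi\mathbb{Z}$.

For large real $k$ the function $F=h+kw$ is positive, and we set
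$$\omega=2\pi\Big(\int_0^{2\pi}\frac{d\theta}{F}\Big)^{-1},\qquad
\epsilon=\frac1\omega,\qquad L=\log k,\qquad
\psi(\theta)=\omega\int_0^\theta\frac{du}{F(u)}.$$
Note that $|\psi(\theta)-\theta|\leq2\pi$. Define $2\pi$-periodic
functions $Z,p$ by
$$Z(\psi(\theta))=\frac{kw(\theta)}{F(\theta)},\qquad
p(\psi(\theta))=P(\theta)-1,$$
and let $\overline Z$ be the mean of $Z$.

\begin{lemma}\label{phase}
As $k\to\infty$:

\noindent (i) $\omega=2\sigma\sqrt{k}\,(1+O(\epsilon L))$ and
$\overline Z=\frac12+O(\epsilon L)$.

\noindent (ii) $0\leq Z\leq1+O(1/k)$, $|Z'|\leq C$, and
$$|\psi(\theta)|\leq\frac{C\epsilon}{\pi-|\theta|}\quad(|\theta|<\pi),
\qquad |p(\xi)|\leq\frac{C\epsilon}{\epsilon+\|\xi\|}.$$

\noindent (iii) Uniformly in $\phi$,
$$H_k(\phi):=\frac{\omega}{2\pi}\int_0^{2\pi}Z(\xi-\phi)p(\xi)d\xi
\longrightarrow H(\phi).$$
\end{lemma}

To prove the lemma, put $x=\theta-\pi\in[-\pi,\pi]$ and
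$F_0=h(\pi)+\frac12kw''(\pi)x^2$. By (\ref{hyp}), both $F$ and $F_0$ lie
between positive constant multiples of $1+kx^2$, and
$|F-F_0|\leq C|x|F_0$. Replacing $F,h$ by $F_0,h(\pi)$ in the following
integrals therefore costs $O(\int|x|(1+kx^2)^{-1}dx)=O(L/k)$, which gives
$$\int_0^{2\pi}\frac{d\theta}{F}=\frac{\pi}{\sigma\sqrt k}
+O\Big(\frac Lk\Big),\qquad
\int_0^{2\pi}\frac{h\,d\theta}{F^2}=\frac{\pi}{2\sigma\sqrt k}
+O\Big(\frac Lk\Big).$$
Since $\overline Z=1-\frac{\omega}{2\pi}\int hF^{-2}d\theta$, we get (i).

For (ii), we have $Z=1-h/F$, and $F\geq ck$ wherever $h<0$. Also
$$|Z'|=\frac{\epsilon k|w'h-wh'|}{F}\leq\frac{C\sqrt k|x|}{1+kx^2}\leq C.$$
The bound on $\psi$ follows from $F\geq ckx^2$. It says that
$|x|\leq C\epsilon/\|\psi\|$, and since $|P-1|\leq C\min(|x|,1)$ the bound
on $p$ follows.

For (iii), substitute $x=2h(\pi)\epsilon y$. For fixed $y$ we have
$F\to h(\pi)(1+y^2)$ and, by dominated convergence,
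$\psi\to\pi+2\arctan y$. By monotonicity, the value of $y$ at which $\psi$
equals a fixed $\xi\in(0,2\pi)$ tends to $-\cot(\xi/2)$. Thus
\begin{equation}\label{lims}
Z(\xi)\to\frac{1+\cos\xi}{2},\qquad \omega p(\xi)\to2a\cot\frac\xi2,
\end{equation}
and the first limit is uniform because $|Z'|\leq C$. Next, with
$f(x)=P(\pi+x)-1$ and $D(x)=F(\pi+x)/k$,
$$\omega\int_0^{2\pi}p\,d\xi=\frac{\omega^2}{k}\int_0^\pi
\Big[\frac{f(x)+f(-x)}{D(x)}+f(-x)\frac{D(x)-D(-x)}{D(x)D(-x)}\Big]dx.$$
The integrand is bounded uniformly in $k$, since $D\geq cx^2$ and
$|D(x)-D(-x)|\leq C|x|D(x)$. Hence the limit defining $b$ exists and
$\omega\int p\to4\pi b$. Finally,
$$H_k(\phi)=Z(-\phi)\frac{\omega}{2\pi}\int_0^{2\pi}p\,d\xi
+\frac1{2\pi}\int_0^{2\pi}\big(Z(\xi-\phi)-Z(-\phi)\big)\omega p(\xi)d\xi.$$
The first term tends uniformly to $b(1+\cos\phi)$. By (ii) the integrand
of the second is bounded, so by (\ref{lims}) that term tends uniformly to
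$$\frac{a}{2\pi}\int_0^{2\pi}\big(\cos(\xi-\phi)-\cos\phi\big)
\cot\frac\xi2\,d\xi=a\sin\phi.$$
This proves lemma \ref{phase}.

\vspace{0.3cm}
Given a solution of (\ref{net}) and a reference value $k$, we write
$$\psi_i=\psi(\theta_i),\qquad \phi_i=\psi_i-\omega t,\qquad
d_i=\frac{k_i-k}{k},\qquad \nu_i=\sigma\frac{k_i-k}{\sqrt k},$$
and $Z_i=Z(\psi_i)$, $p_i=p(\psi_i)$. The solution is locked if and only
if the differences $\phi_i-\phi_j$ are bounded, and (\ref{net}) is
equivalent to
\begin{equation}\label{exact}
\phi_i'=\omega Z_iu_i,\qquad u_i=d_i+\frac1k\sum_jc_{ij}p_j.
\end{equation}
Suppose that $ck\leq k_i\leq2k$ for all $i$. Then
$1+u_i=\frac1k\sum_jc_{ij}P(\theta_j)$ lies between two positive
constants. For large $k$ the same holds for
$\psi_i'/\omega=(1-Z_i)+Z_i(1+u_i)$. Taking $\psi_i$ as the variable of
integration and using lemma \ref{phase}, we obtain for every time interval
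$J$
\begin{equation}\label{ints}
\int_J|p_i|dt\leq C(|J|+\epsilon)\epsilon L,\qquad
\int_Jp_i^2dt\leq C(|J|+\epsilon)\epsilon,
\end{equation}
and, for a suitable constant $C_0$,
\begin{equation}\label{low}
\int_JZ_i\,dt\geq c|J|\qquad\mbox{if } |J|\geq C_0\epsilon.
\end{equation}

\section{averaging}
\label{av}

The function $p$ is small on average, but it is of order one on an
interval of length about $\epsilon$. When many connected neurons cross
this interval together, they change each other's speeds by a factor of
order one. To measure these {\bf collisions} on a time interval $J$ of
length $1$, we define
$$Q_{jl}=\omega\int_J|p_jp_l|\,dt.$$

\begin{lemma}\label{aver}
Fix $C_1$, and assume $|d_i|\leq C_1\epsilon L$ for all $i$. Then, for
large $k$, $Q_{jl}\leq C$, and for $t_1,t_2\in J$
$$\Big|\phi_i(t_2)-\phi_i(t_1)-\int_{t_1}^{t_2}\Big(\nu_i+
\frac1k\sum_jc_{ij}H(\phi_j-\phi_i)\Big)dt\Big|
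\leq o(1)+\frac{C}{k^2}\sum_{j,l}c_{ij}c_{jl}Q_{jl}.$$
The term $o(1)$ tends to $0$ as $k\to\infty$, uniformly in the network,
the solution, $J$ and $i$.
\end{lemma}

The bound on $Q_{jl}$ follows from (\ref{ints}) and the Cauchy-Schwarz
inequality. From (\ref{exact}) and (\ref{ints}) we also have, for every
interval $I$,
\begin{equation}\label{var}
\int_I|\phi_i'|dt\leq C\omega\int_I|u_i|dt\leq CL(|I|+\epsilon).
\end{equation}
We treat the two parts of $u_i$ separately, with all time integrals taken
over $[t_1,t_2]$. Since $Z-\overline Z$ has a bounded primitive,
$$\omega\int(Z_i-\overline Z)dt
=\int(Z_i-\overline Z)(\psi_i'-\phi_i')dt=O(L).$$
With lemma \ref{phase}(i) this gives
$\omega d_i\int Z_idt=\nu_i(t_2-t_1)+O(\epsilon L^2)$.

For the other part, let
$$G(\xi,\phi)=\int_0^\xi\big(Z(y-\phi)p(y)-\epsilon H_k(\phi)\big)dy.$$
This function is periodic in $\xi$, so lemma \ref{phase}(ii) gives
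$|G|+|G_\phi|\leq C\epsilon L$. We compute
$$\frac{d}{dt}G(\psi_j,\phi_j-\phi_i)=
\big(Z_ip_j-\epsilon H_k(\phi_j-\phi_i)\big)(\omega+\phi_j')
+G_\phi\cdot(\phi_j'-\phi_i').$$
Integrating and using (\ref{var}), we find
$$\int\big(\omega Z_ip_j-H_k(\phi_j-\phi_i)\big)dt
=-\int Z_ip_j\phi_j'\,dt+O(\epsilon L^2).$$
By (\ref{exact}) and (\ref{ints}), the integral on the right is at most
$C\epsilon L^2+\frac Ck\sum_lc_{jl}Q_{jl}$ in absolute value. We multiply
by $c_{ij}/k$, sum over $j$, and apply lemma \ref{phase}(iii). This proves
lemma \ref{aver}.

\section{the case of an arbitrary network}
\label{ar}

\begin{theorem}\label{any}
There is a constant $C_*$, depending only on $h,w,P$, such that every
network (\ref{net}) which has a locked solution satisfies
$$k_{\max}-k_{\min}\leq C_*\sqrt{k_{\max}}.$$
\end{theorem}

Nothing is assumed here about the size or wiring of the network. Theorem
\ref{exist} will show that the order $\sqrt{k_{\max}}$ is attained when
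$P'(\pi)\neq0$.

To prove theorem \ref{any}, take $k=k_{\max}$, and number the neurons so
that $k_1=k$. We may assume that $k$ is large. We estimate $k-k_i$ in
three steps.

First, $\theta_i'$ lies between $h+k_i(\min P)w$ and $h+k_i(\max P)w$,
evaluated at $\theta_i$. Comparison with these scalar equations, and lemma
\ref{phase}(i), give
$$\liminf_{t\to\infty}\frac{\theta_1(t)}{t}\geq c\sqrt k,\qquad
\limsup_{t\to\infty}\frac{\theta_i(t)}{t}\leq C\sqrt{k_i+1}.$$
For a locked solution it follows that $k_i\geq ck$ for all $i$, so
(\ref{ints}) and (\ref{low}) are available.

Second, $d_1=0$ and $d_i\leq0$. By (\ref{exact}), (\ref{ints}) and
(\ref{low}), the difference $\phi_1-\phi_i$ increases by at least
$c\omega|d_i|-CL$ in every unit of time. Locking therefore forces
$|d_i|\leq C\epsilon L$ for all $i$.

Third, lemma \ref{aver} now applies. Since $Q_{jl}\leq C$, it shows that
$\phi_1-\phi_i$ increases by at least $|\nu_i|-C$ in every unit of time.
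Hence $|\nu_i|\leq C$, which is the assertion of the theorem.

\section{the case of a random network}
\label{ra}

From now on the $n^2$ numbers $c_{ij}$ are independent, each equal to $0$
with probability $q=q(n)$, and the reference value is the mean degree
$k=(1-q)n$. We assume that, for some fixed $\beta>0$,
\begin{equation}\label{range}
k\geq n^\beta,\qquad q\geq k^{-1/5}.
\end{equation}
A property of the network holds {\bf with high probability} if its
probability tends to $1$ as $n\to\infty$. All terms $o(1)$ are bounded by
deterministic sequences tending to $0$, independent of the solution and of
time.

\begin{theorem}\label{rand}
Assume (\ref{range}) and fix $T>0$. With high probability:

\noindent (i) If $q\log n\to\infty$, the network has no locked solution.

\noindent (ii) For every solution of (\ref{net}) and every $t_0$, the
solution of the Kuramoto-Sakaguchi system
\begin{equation}\label{ks}
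y_i'=\nu_i+\frac1n\sum_{j=1}^nH(y_j-y_i),\qquad y_i(t_0)=\phi_i(t_0),
\end{equation}
satisfies $\frac1n\sum_i|\phi_i(t)-y_i(t)|=o(1)$ for $t_0\leq t\leq t_0+T$.
\end{theorem}

The $\nu_i$ are independent, with mean $0$ and variance $\sigma^2q$. If
$q\to q_\infty>0$, the central limit theorem shows that their distribution
tends to the Gaussian with variance $\sigma^2q_\infty$. Thus identical
neurons behave like a heterogeneous population, however many inputs they
have.

Since $kq\geq n^{4\beta/5}$, the de Moivre-Laplace theorem for binomial
tails (\cite{bol}, chapter 1) gives
\begin{equation}\label{tail}
\Pr(\pm\nu_i>z\sigma\sqrt q)=e^{-(1+o(1))z^2/2}
\qquad\mbox{if } z\to\infty,\ z=O(\sqrt{\log n}).
\end{equation}
Hence, with high probability,
\begin{equation}\label{ext}
\max_i(\pm\nu_i)=(1+o(1))\sigma\sqrt{2q\log n}.
\end{equation}
Part (i) follows from (\ref{ext}) and theorem \ref{any}.

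For part (ii) we must show that collisions are rare along {\it every}
solution. We shall use three properties of the network, each of which
holds with high probability.

\vspace{0.2cm}
\noindent (a) $|d_i|\leq\epsilon L$ for all $i$, and $\sum_ic_{ij}\leq2k$
for all $j$.

\noindent (b) The matrix $E_{ij}=(c_{ij}-k_i/n)/k$ has Euclidean operator
norm at most $\epsilon L$.

\noindent (c) Only $o(nk)$ pairs $(j,l)$ have $c_{jl}=1$ and
$|k_j-k_l|\leq k^{3/8}$.
\vspace{0.2cm}

Property (a) follows from Chernoff's bound, as $\log n\leq L/\beta$. For
(b), the matrix $kE$ is the product of $(c_{ij}-(1-q))$ with the
orthogonal projection onto vectors of sum zero. By the matrix Bernstein
inequality (\cite{tropp}, theorem 1.6), the norm of the first factor
exceeds $t$ with probability at most $2n\exp(-t^2/(2k+2t/3))$, and we take
$t=k\epsilon L$. For (c), if $l\neq j$ then $k_l$ is independent of row
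$j$ and takes each value with probability at most $C/\sqrt{kq}$. The
expected number of pairs in (c) is thus at most $n+Cnk^{1-1/40}$, and
Markov's inequality applies.

\begin{lemma}\label{coll}
If (a), (b), (c) hold, then for every solution and every time interval $J$
of length $1$,
$$\frac1{nk}\sum_{j,l}c_{jl}Q_{jl}=o(1).$$
\end{lemma}

The idea is that two neurons with different degrees cannot stay close for
long. Let $\overline p=\frac1n\sum_jp_j$, $e_i=\sum_jE_{ij}p_j$ and
$\eta=\sqrt\epsilon$. Then $u_i=d_i+(1+d_i)\overline p+e_i$. By (b),
(\ref{ints}) and the Cauchy-Schwarz inequality, the numbers
$\mathcal{E}_i=\omega\int_J|e_i|dt$ satisfy
\begin{equation}\label{fluct}
\frac1n\sum_i\mathcal{E}_i\leq
L\Big(\int_J\frac1n\sum_jp_j^2\,dt\Big)^{1/2}\leq C\eta L.
\end{equation}

Fix $j,l$ with $|k_j-k_l|>k^{3/8}$, so that
$\omega|d_j-d_l|\geq c\epsilon^{1/4}$. The difference
$\Delta=\phi_j-\phi_l$ satisfies
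\begin{equation}\label{diff}
\Delta'=\omega(d_j-d_l)(1+\overline p)Z_j+\omega Z_j(e_j-e_l)
+\omega(Z_j-Z_l)u_l.
\end{equation}
Choose a continuous $2\pi$-periodic function $f$ with values in $[0,1]$,
such that $f(x)=1$ for $\|x\|\leq2\eta$ and $f(x)=0$ for $\|x\|\geq3\eta$.
Multiply (\ref{diff}) by $f(\Delta)$ and integrate over $J$. The left side
gives $O(\eta L)$, because $\Delta$ changes by $O(L)$ and the integral of
$f$ over a period is $O(\eta)$. The last term also gives $O(\eta L)$, by
(\ref{var}) and $|Z_j-Z_l|\leq C\|\Delta\|$. Since
$1+\overline p\geq\min P>0$, we obtain
\begin{equation}\label{occ}
\int_Jf(\Delta)Z_j\,dt\leq
C\epsilon^{-1/4}(\eta L+\mathcal{E}_j+\mathcal{E}_l).
\end{equation}

Now divide $J$ into intervals $I$ with
$C_0\epsilon\leq|I|\leq2C_0\epsilon$. By (\ref{var}), $\Delta$ varies by
at most $C\epsilon L\leq\eta$ on each of them. If $\|\Delta\|\leq\eta$
somewhere in $I$, then $f(\Delta)=1$ on $I$, and (\ref{ints}), (\ref{low})
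give
$$\omega\int_I|p_jp_l|dt\leq C\epsilon\leq C\int_If(\Delta)Z_j\,dt.$$
Otherwise, at each time in $I$ one of $\|\psi_j\|,\|\psi_l\|$ exceeds
$\eta/2$, so that $|p_jp_l|\leq C\eta(|p_j|+|p_l|)$. By (\ref{ints}), the
intervals of this second kind contribute at most $C\eta L$ to $Q_{jl}$.
Using (\ref{occ}), we conclude that
$$Q_{jl}\leq C\epsilon^{-1/4}(\eta L+\mathcal{E}_j+\mathcal{E}_l).$$
By (a) and (\ref{fluct}), the pairs with $|k_j-k_l|>k^{3/8}$ contribute
$O(\epsilon^{1/4}L)$ to the expression in the lemma. The other pairs
contribute $o(1)$, by (c) and $Q_{jl}\leq C$. This proves lemma
\ref{coll}.

\vspace{0.3cm}
We say that a continuous function $x$ satisfies $x'=g(t)$
{\bf up to $\tau$} on an interval if, for all $t_1\leq t_2$ in it,
$$\Big|x(t_2)-x(t_1)-\int_{t_1}^{t_2}g\,dt\Big|\leq\tau(1+t_2-t_1).$$

\begin{lemma}\label{mf}
Assume (a), (b), (c). On every time interval of length $1$, every solution
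satisfies
\begin{equation}\label{app}
\phi_i'=\nu_i+\frac1n\sum_jH(\phi_j-\phi_i)
\end{equation}
up to numbers $\tau_i$ with $\frac1n\sum_i\tau_i=o(1)$. If $q\to0$, then
(\ref{app}) holds up to $o(1)$ on the whole time axis, uniformly in $i$.
\end{lemma}

Indeed, by (a) the average over $i$ of the collision term in lemma
\ref{aver} is at most $\frac{C}{nk}\sum c_{jl}Q_{jl}=o(1)$. The rows of
$E$ have sum zero, so
$$\Big|\sum_j\Big(\frac{c_{ij}}k-\frac1n\Big)H(\phi_j-\phi_i)\Big|
\leq C|d_i|+K\Big|\sum_jE_{ij}e^{\ii\phi_j}\Big|.$$
By (a) and (b), the average of this over $i$ is $O(\epsilon L)$, which
proves the first assertion. If $q\to0$, then $k/n\to1$. Each individual
collision term is then at most $\frac{C}{k^2}\sum c_{jl}Q_{jl}=o(1)$, and
$\sum_j|c_{ij}/k-1/n|=o(1)$ by (a). Adding the estimates over consecutive
unit intervals gives the second assertion.

Since $H$ is Lipschitz, theorem \ref{rand}(ii) follows from the first
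assertion and Gronwall's inequality, applied to
$\frac1n\sum_i|\phi_i-y_i|$.

\section{existence of locked solutions}
\label{ex}

In this section and the next we assume that
\begin{equation}\label{crit}
q\log n\to\lambda,\qquad 0<\lambda<\infty,
\end{equation}
which implies (\ref{range}) for large $n$. Define
$$M=\max_{0\leq R\leq1}\big(KR-|b|R^2\big)=
\begin{cases}K-|b|&\mbox{if } 2|b|\leq K,\\
K^2/(4|b|)&\mbox{if } 2|b|>K,\end{cases}
\qquad \lambda_e=\frac{M^2}{2\sigma^2}.$$

\begin{theorem}\label{exist}
Assume (\ref{crit}). With high probability:

\noindent (i) If $\lambda<\lambda_e$ and $P'(\pi)\neq0$, the network has a
locked solution.

\noindent (ii) If $\lambda>\lambda_e$, the network has no locked solution.
\end{theorem}

Put $\nu=\sigma\sqrt{2\lambda}$, so that the two cases are $\nu<M$ and
$\nu>M$. By (\ref{ext}) and Markov's inequality we may assume, in addition
to (a), (b), (c), that
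\begin{equation}\label{freq}
\max_i(\pm\nu_i)=\nu+o(1),\qquad \frac1n\sum_i|\nu_i|\leq q^{1/3}.
\end{equation}
In particular, all but $o(n)$ neurons have $|\nu_i|\leq q^{1/4}$.

We shall use the following {\bf barrier principle}, which is immediate
from the definition. Suppose that $x'=g(t)$ up to $\tau$, and that
$g(t)\leq-\tau$ whenever $x(t)$ lies in a given interval of length greater
than $\tau$. Then $x$ cannot cross that interval upwards. There is a
symmetric statement for downward crossings.

\begin{lemma}\label{adler}
For each $\gamma>0$ there is $\tau>0$ with the following property. Let
$0\leq K_0\leq K$ and $v,x_0\in\Real$, and suppose that
$x'=v-K_0\sin(x-x_0)$ up to $\tau$ on $[0,\infty)$. Then:

\noindent (i) If $|v|\leq K_0-\gamma$, $x$ is bounded.

\noindent (ii) All limit points of $x(t)/t$ as $t\to\infty$ lie within
$\gamma$ of
$$\rho=\mathrm{sign}(v)\sqrt{\max(v^2-K_0^2,0)}.$$
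\end{lemma}

In case (i) the right-hand side is at most $-\gamma/2$ within distance
$\sqrt{\gamma/K}$ of each maximum of the sine, and at least $\gamma/2$
within that distance of each minimum. The barrier principle gives the
result. For (ii), an exact solution advances by $\rho T$ in time $T$, with
an error of at most $2\pi$. By Gronwall's inequality $x$ does the same,
with an additional error of at most $\tau(1+T)e^{KT}$. We choose $T$ large
and then $\tau$ small.

\vspace{0.3cm}
We now prove theorem \ref{exist}(ii). Consider the limiting system in
which a probability measure $\mu_t$ on the circle is transported by the
velocity field
$$V_t(y)=\int H(\tilde y-y)\,d\mu_t(\tilde y),$$
and two test phases obey $y_\pm'=\pm\nu+V_t(y_\pm)$. Since $H$ is
Lipschitz, this defines a continuous flow on the compact space of triples
$(\mu,y_+,y_-)$, with the weak topology on measures \cite{dob}. The lifted
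difference $x=y_+-y_-$ has derivative $2\nu$ at multiples of $2\pi$, so it
crosses them only upwards.

We claim that $x\to+\infty$ along every trajectory. If this fails for some
trajectory, then $x$ is bounded along it for $t\geq0$. It is then also
bounded along every forward trajectory in the closure $Y$ of this forward
orbit.

Since $V_t$ is a trigonometric polynomial of degree at most one, the flow
maps $g_t$ of $y'=V_t(y)$ are M\"obius maps of the circle \cite{ws,mms}.
We have
$$\frac{d}{dt}g_t^{-1}(y_\pm)=\pm\nu\,(g_t^{-1})'(y_\pm).$$
If the $g_t$ stayed in a compact set of M\"obius maps, the derivatives
$(g_t^{-1})'$ would be bounded below by a positive constant, and $x$ would
be unbounded. Hence some sequence of the $g_t$ leaves every compact set,
and a subsequence converges to a constant on the complement of one point.
As $\mu_t$ is the image of $\mu_0$ under $g_t$, the set $Y$ contains a
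state whose measure is carried by at most two points.

Let these points be $y_1,y_2$, with masses $m,1-m$. Their difference
$\Delta=y_2-y_1$ obeys
\begin{equation}\label{two}
\Delta'=-a\sin\Delta-(2m-1)b(1-\cos\Delta).
\end{equation}
This scalar equation has rest points at the multiples of $2\pi$, so
$\Delta$ converges to a rest point. Therefore $Y$ contains a state whose
measure $\mu$ rotates rigidly. With $R=|\int e^{\ii y}d\mu|$, the speed of
rotation is $\int V\,d\mu=b+bR^2$, and $V-b$ is a sinusoid of amplitude
$KR$. In a suitable rotating frame we thus have
$$y_\pm'=\pm\nu-bR^2-KR\sin y_\pm.$$
Since $|b|R^2\leq KR$, the mean speed of $y_+$ is nonnegative and that of
$y_-$ is nonpositive. Since $\nu>M$, we have $\nu+|b|R^2>KR$, so one of
these speeds is nonzero. This contradicts the boundedness of $x$ and
proves the claim.

Every state now has a neighbourhood on which $x$ gains more than $4\pi$ by
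some fixed time, and $x$ can never lose $2\pi$. By compactness there is a
$T$ such that $x(T)-x(0)>2\pi$ along all trajectories.

Return to the network, and let $i_+,i_-$ be neurons with the largest and
smallest degrees. Given any solution and any $t_0$, start the limiting
system from the empirical measure of the $\phi_j(t_0)$, with
$y_\pm=\phi_{i_\pm}(t_0)$. Its atoms move according to (\ref{ks}) with all
$\nu_i$ replaced by $0$. Lemma \ref{mf}, (\ref{freq}) and Gronwall's
inequality show that on $[t_0,t_0+T]$ the average distance of the $\phi_j$
from these atoms is $o(1)$. A second application of Gronwall's inequality
gives $\phi_{i_\pm}=y_\pm+o(1)$ there. Hence $\phi_{i_+}-\phi_{i_-}$ gains
at least $\pi$ on every interval of length $T$, and the solution is not
locked.

\vspace{0.3cm}
We next prove theorem \ref{exist}(i), first for $a>0$. The locked solution
will stay near an unstable state consisting of two clusters. Choose
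$R\in(0,1)$ and $\gamma>0$ with $\nu+|b|R^2\leq KR-2\gamma$, and define
$\alpha\in(-\frac\pi2,\frac\pi2)$ and $m$ by
$$\sin\alpha=-\frac{bR}{K},\qquad (2m-1)\cos\alpha=\frac{aR}{K}.$$
As $R<1$, we have $\frac12<m<1$. Masses $m$ at $\alpha$ and $1-m$ at
$\pi-\alpha$ have $\int e^{\ii y}d\mu=R(a-\ii b)/K$, so they produce the
field $V(y)=b-KR\sin y$. This field equals $b+bR^2$ at both points. Its
slopes there are $-\kappa$ and $\kappa$ respectively, where
$\kappa=KR\cos\alpha>0$. In particular $\Delta_*=\pi-2\alpha$ is a rest
point of (\ref{two}), and the derivative of the right-hand side of
(\ref{two}) at $\Delta_*$ is $a\cos2\alpha+2a\sin^2\alpha=a$.

Choose disjoint sets $A,B$ of neurons with $|\nu_i|\leq q^{1/4}$, such
that $|A|/n\to m$ and $|B|/n\to1-m$. Let $\phi_A,\phi_B$ be the means of
the lifted phases over these sets. For $i\in A\cup B$ let $v_i$ be the
deviation of $\phi_i$ from the mean of its set, and put
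$$x=\phi_B-\phi_A-\Delta_*,\qquad \xi=(x,(v_i)_{i\in B}),\qquad
\zeta=(v_i)_{i\in A}.$$
We use maximum norms. Suppose that $|\xi|,|\zeta|\leq\delta$ at some time,
where $\delta$ is small and fixed. By lemma \ref{mf} and Gronwall's
inequality, both remain at most $C\delta$ during the next unit of time, if
$n$ is large. Expand $H$ in (\ref{app}) by Taylor's formula, using that
the $v_i$ have sum zero on each set and that only $o(n)$ neurons lie
outside $A\cup B$. We find that, up to $C\delta^2+o(1)$,
$$x'=ax,\qquad v_i'=\kappa v_i\ \ (i\in B),\qquad
v_i'=-\kappa v_i\ \ (i\in A).$$
Consequently, for $\delta$ small and $n$ large, after one unit of time we
again have $|\zeta|\leq\delta$, while $\xi$ has become
\begin{equation}\label{step}
\Lambda\xi+g,\qquad \Lambda=\mathrm{diag}(e^a,e^\kappa,\dots,e^\kappa),
\qquad |g|\leq C\delta^2+o(1).
\end{equation}

We control $\xi$ by the usual shadowing argument. Let $\mathcal{B}$ be the
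ball $|\xi|\leq\delta$ in the space $\sum_{i\in B}v_i=0$. Given
$(\xi_0,\dots,\xi_{N-1})\in\mathcal{B}^N$, put $\xi_N=0$. Start the
network with $\phi_i=0$ for $i\notin B$ and with $\xi=\xi_0$. At each time
$t=1,\dots,N-1$, reset the phases in $B$ so that $\xi=\xi_t$. By
induction, (\ref{step}) applies on each interval $[t,t+1]$, with an error
$g_t$ which depends continuously on the given sequence. The map
$$(\xi_t)_{0\leq t<N}\mapsto
\big(\Lambda^{-1}(\xi_{t+1}-g_t)\big)_{0\leq t<N}$$
takes $\mathcal{B}^N$ into itself, for $\delta$ small and $n$ large
independently of $N$. By Brouwer's theorem it has a fixed point, and at a
fixed point the resettings change nothing. Taking a limit point of $\xi_0$
as $N\to\infty$, we obtain a true solution with
$|\xi|,|\zeta|\leq C\delta$ for all $t\geq0$.

Along this solution, lemma \ref{mf} shows that for {\it every} neuron the
function $x_i=\phi_i-\phi_A+\alpha$ satisfies
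$$x_i'=\nu_i-bR^2-KR\sin x_i$$
up to $C\delta$. By (\ref{freq}), $|\nu_i-bR^2|\leq KR-\gamma$. If
$\delta$ was chosen small enough, lemma \ref{adler}(i) shows that the
solution is locked.

Finally, let $a<0$. Replacing $h,w,P$ by their reflections
$h(-\theta),w(-\theta),P(-\theta)$ changes the sign of $a$ and preserves
$b$ and $\sigma$. The reflected network therefore has a locked solution. A
solution $\tilde\theta$ through one of its limit points on the torus, as
$t\to+\infty$, has bounded phase differences for all $t\in\Real$. Then
$-\tilde\theta(-t)$ is a locked solution of the original network. This
completes the proof of theorem \ref{exist}.

\section{locking from most initial conditions}
\label{mo}

We now assume $P'(\pi)<0$, the case in which regular irreducible networks
with many connections synchronize, and define
$$\lambda_c=\frac{(K-|b|)^2}{2\sigma^2}>0.$$
Let $U_n$ be the set of points of the torus having fewer than $n/\log n$
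coordinates within distance $n^{-1/4}$ of $\pi$. With
$m=\lceil n/\log n\rceil$, its complement has normalized Lebesgue measure
at most
$$\binom nm n^{-m/4}\leq\big(e\,n^{-1/4}\log n\big)^m\leq e^{-n/5}$$
for large $n$.

\begin{theorem}\label{most}
Assume (\ref{crit}) and $P'(\pi)<0$. With high probability:

\noindent (i) If $\lambda<\lambda_c$, every solution starting in $U_n$ is
locked.

\noindent (ii) If $\lambda>\lambda_c$, no solution starting in $U_n$ is
locked. For each such solution, the number of neurons outside the largest
set with mutually bounded phase differences is
$n^{1-\lambda_c/\lambda+o(1)}$.
\end{theorem}

We derive this from a more detailed result, which describes each neuron in
terms of its number of inputs.

\begin{theorem}\label{rates}
Assume (\ref{crit}) and $P'(\pi)<0$, and fix $\gamma>0$. With high
probability, for every solution starting in $U_n$ there is a neuron $i_0$
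such that, for all $i$:

\noindent (i) If $|\nu_i-b|\leq K-\gamma$, then $\theta_i-\theta_{i_0}$ is
bounded for $t\geq0$.

\noindent (ii) All limit points of $(\theta_i(t)-\theta_{i_0}(t))/t$ as
$t\to\infty$ lie within $\gamma$ of
$$\mathrm{sign}(\nu_i-b)\sqrt{\max\big((\nu_i-b)^2-K^2,0\big)}.$$
\end{theorem}

To prove theorem \ref{rates}, choose lifts with
$\theta_i(0)\in[-\pi,\pi)$. Let $S$ be the set of neurons with
$|\nu_i|\leq q^{1/4}$ and $\pi-|\theta_i(0)|>n^{-1/4}$. By (\ref{freq})
and the definition of $U_n$, $|S|=n-o(n)$. By lemma \ref{phase}(ii),
$|\phi_i(0)|\leq Cn^{-1/4}$ for $i\in S$.

Since $H'(0)=a>0$, we can fix $\delta>0$ so small that $H'\geq3a/4$ on
$[-\delta,\delta]$. We claim that, for large $n$, the phases in $S$ differ
by less than $\delta$ at all times $t\geq0$. Otherwise, let $t_*$ be the
first time at which some difference $\Delta=\phi_i-\phi_l$, with
$i,l\in S$, equals $\delta$. For $t\leq t_*$ with $\Delta(t)\geq0$, and
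for $j\in S$, we have
$$H(\phi_j-\phi_i)-H(\phi_j-\phi_l)\leq-\frac{3a}{4}\Delta.$$
By lemma \ref{mf}, on $[0,t_*]$ we therefore have $\Delta'=g(t)$ up to
$o(1)$, where $g\leq-a\delta/4$ whenever $\Delta\in[\delta/2,\delta]$.
Since $\Delta(0)=o(1)$, this contradicts the barrier principle.

Choose any $i_0\in S$. By the claim and lemma \ref{mf}, for every neuron
$i$ the function $x=\phi_i-\phi_{i_0}$ satisfies
$$x'=\nu_i+H(-x)-H(0)=\nu_i-b-(a\sin x-b\cos x)$$
up to $C\delta$. For small $\delta$, lemma \ref{adler} with $K_0=K$ gives
theorem \ref{rates}.

\vspace{0.3cm}
We turn to theorem \ref{most}. If $\lambda<\lambda_c$, then $\nu+|b|<K$.
By (\ref{freq}), theorem \ref{rates}(i) then applies to all neurons when
$\gamma$ is small.

Let $\lambda>\lambda_c$. A neuron with $|\nu_i-b|>K+\gamma$ drifts away
from $i_0$, by theorem \ref{rates}(ii), since
$\sqrt{(K+\gamma)^2-K^2}>\gamma$. Hence the number of neurons whose phase
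difference from $i_0$ is unbounded lies between $N_+$ and $N_-$, where
$N_\pm$ counts the $i$ with $|\nu_i-b|>K\pm\gamma$. These are binomial
variables, and by (\ref{tail}) their means are
$$n^{1-(K-|b|\pm\gamma)^2/(2\sigma^2\lambda)+o(1)}.$$
For small $\gamma$ both exponents lie in $(0,1)$. With high probability
each $N_\pm$ is then within a factor $2$ of its mean, and the neurons
which keep pace with $i_0$ form the majority. Since $\gamma$ is arbitrary,
theorem \ref{most} follows.

\vspace{0.3cm}
The two thresholds coincide when $2|b|\leq K$. In that case the network
passes directly from locking on all of $U_n$ to having no locked solution.
When $2|b|>K$ there is an intermediate range
$\lambda_c<\lambda<\lambda_e$, in which locked solutions exist but none of
them meets $U_n$.

For an example, take $h$ as in (\ref{can}), the simplified response
$w=s(1+\cos\theta)$ of \cite{iz,katriel}, and
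$P(\theta)=2-\cos(\theta+\vartheta)$ with $0<\vartheta<\pi$. Then
(\ref{const}) gives
$$a=\frac{2\sin\vartheta}{2+\cos\vartheta},\qquad
b=-\frac{2\cos\vartheta}{2+\cos\vartheta},\qquad
\lambda_c=\frac{2(1-|\cos\vartheta|)^2}{s(2+\cos\vartheta)^3},$$
and the intermediate range is present exactly when
$|\cos\vartheta|>\frac12$. Here stronger synapses make the network
{\it less} tolerant of missing connections.

Our results concern boundedness of phase differences. We have not shown
that the locked solutions in theorem \ref{most} converge to a periodic
orbit. When $P'(\pi)=0$ we have proved only the non-existence half of the
threshold.

\end{document}
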